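# The boundary term of Occam's razor for convex parameter spaces in high dimensions

Claude

*Autonomous unpublished manuscript*

The Fisher Information Approximation (FIA) writes the Bayesian evidence for a model as a goodness-of-fit term and a set of geometric penalties. One of these penalties accounts for the boundary of the parameter space. It was derived for one linear constraint in fixed dimension, without an error bound. We extend it to arbitrary convex parameter spaces, under local smoothness and curvature bounds and a global growth condition. With $d$ parameters and $N$ observations, and $d^2/N$ small, we expand the log evidence to any order $p\ge1$ with remainder $O((d/\sqrt N)^{p+1})$. This bound is sharp, and it is uniform over the shape of the space and the position of the maximum-likelihood point. If the constraints involve $k\ge1$ directions, the worst-case error of the uncorrected FIA in this range has exact order $d\sqrt{k/N}$. A recentered expansion reaches any fixed polynomial accuracy for $d\le N^{1-\delta}$ and $k\le N^{1/2-\delta}$, given bounds on sufficiently many derivatives.

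## Introduction

A Bayesian comparison of models averages the likelihood of each model over its parameters, and this average disfavors flexible models. For large samples, the cost of flexibility separates into terms that measure dimension (Schwarz, 1978), volume and shape (Balasubramanian, 1997). Piasini et al. (2023) added a term for the boundary of the parameter space and found that human observers are sensitive to it. Their derivation treats a half-space of fixed dimension and discards higher-order terms without bounding them. Many models, such as those with nonnegative weights, ordered means or positive semidefinite covariances, have corners, curved faces and many parameters.

In fixed dimension, boundary effects have a long history. Error-function approximations near an endpoint are classical (Bleistein, 1966). Boundary modes and Gaussian probabilities of constraint sets appear in approximations to posterior moments and Bayes factors (Erkanli, 1994; Mulder & Raftery, 2022; Pauler et al., 1999), and Ievlev (2026) treats stratified sets of minimizers. Limiting posteriors are known for orthants (Bochkina & Green, 2014) and for log-concave models on convex sets (Brunel, 2026). When the limiting gradient is nonzero, the latter result requires finitely many twice-differentiable constraints.

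In growing dimension, the strongest expansions that we know concern two separate situations. For an interior maximum, the evidence can be expanded to all orders when $d^2\ll N$ (Katsevich, 2024), and its logarithm can be expanded for $d\le N^{1-\delta}$ (Katsevich & Katsevich, 2026). For a maximum on a smooth boundary with nonvanishing gradient, there is an expansion when $d^2\ll N$ (Katsevich & Katsevich, 2025). For several constrained directions, Wang et al. (2026) give sampling guarantees. These results do not give the evidence at a corner, or across the transition in which the maximum reaches the boundary.

Our aim is to cover all of these positions with one formula and to find how many parameters it tolerates. The answer depends on the number of directions in which the model is constrained.

## Results

### The boundary penalty for a convex parameter space

Consider data $X$ consisting of $N$ observations, a parameter space $\Theta\subset\mathbb R^d$ and a prior density $w>0$. Set

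$$\ell=-\tfrac1N\ln\mathbb P(X|\vartheta),\qquad q=-\ln w,\qquad \psi=\ell+q/N,\qquad Z=\int_\Theta e^{-N\psi}\,d\vartheta ,$$

so that $Z$ is the evidence. The proofs do not use that $\ell$ comes from a likelihood or that $w$ is normalized, and both may depend on $N$.

Let $\hat\vartheta$ minimize $\ell$ on $\Theta$. Put $l=\nabla\ell(\hat\vartheta)$ and assume that $h=\nabla^2\ell(\hat\vartheta)$ is positive definite. We measure vectors by $|u|=(u^\top hu)^{1/2}$ and derivative tensors by the induced operator norm. Fix $A\ge1$, $r\in(0,1]$ and an integer $J$, and let $U=\{|\vartheta-\hat\vartheta|\le r\}$. Our hypotheses are the following.

- **H1 (shape).** There is a closed convex set $\Gamma\supset\Theta$ with nonempty interior such that $\Gamma\cap U=\Theta\cap U$.
- **H2 (local regularity).** The functions $\ell$ and $q$ are smooth near $\Theta\cap U$. On that set, $\nabla^2\ell\succeq h/A$, $\|\nabla^j\ell\|\le A$ for $2\le j\le J$, and $\|\nabla^jq\|\le Ad$ for $1\le j\le J$.
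- **H3 (growth).** If $\hat\vartheta+u\in\Theta\setminus U$, then $\psi(\hat\vartheta+u)-\psi(\hat\vartheta)\ge(|u|+l\cdot u)/A$.

We assume no smoothness of $\partial\Gamma$, no lower bound on its angles, and no upper or lower bound on $l$. The factor $d$ in H2 accommodates the Jeffreys prior, whose logarithm is a log determinant. If $\Theta$ is a convex body, $\ell$ and $q$ are fixed and smooth, and $\hat\vartheta$ is unique with $h\succ0$, then H1–H3 hold for some $A,r$ and all large $N$.

The *rank* $k$ of $\Gamma$ is the codimension of the space of translations that preserve $\Gamma$. A half-space has rank 1, an intersection of $j$ half-spaces has rank at most $j$, and always $k\le d$.

We work in *sphered coordinates*, in which $\hat\vartheta=0$ and $h=I$, with $w$ transformed as a density. Let $K=\sqrt N\,\Gamma$ and define

$$B=-\ln\int_K(2\pi)^{-d/2}\exp\!\big(-\sqrt N\,l\cdot x-\tfrac12|x|^2\big)\,dx, \tag{1}$$

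$$F=N\ell(\hat\vartheta)+\frac d2\ln\frac N{2\pi}+\Big[q(\hat\vartheta)+\frac12\ln\det h\Big]+B. \tag{2}$$

The bracket is the same in all affine coordinates. For the Jeffreys prior $w\propto\sqrt{\det g}$, where $g$ is the expected Fisher information, it equals $\ln\int_\Theta\sqrt{\det g}+\frac12\ln(\det h/\det g(\hat\vartheta))$. These are the volume and robustness penalties. If in addition $\Gamma$ is a half-space, $F$ is the extended FIA of Piasini et al. (2023); see Methods section A.5.

### One expansion covers interior points, faces and corners

Let $\mu$ be the probability measure on $K$ with density proportional to the integrand in (1). Define

$$P_j(x)=\frac{\nabla^{j+2}\ell(0)[x^{\otimes(j+2)}]}{(j+2)!}+\frac{\nabla^jq(0)[x^{\otimes j}]}{j!},$$

and define numbers $S_j$ by the identity of formal power series

$$\sum_{j\ge1}t^jS_j=-\ln\mathbb E_\mu\exp\Big(-\sum_{j\ge1}t^jP_j\Big). \tag{3}$$

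For example, $S_1=\mathbb E_\mu P_1$ and $S_2=\mathbb E_\mu P_2-\frac12\operatorname{Var}_\mu P_1$. This is the usual cumulant series (Shun & McCullagh, 1995), with $\mu$ in place of a Gaussian. The error after $p$ corrections is

$$E_p=-\ln Z-F-\sum_{j=1}^pN^{-j/2}S_j .$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $A$, $r$ and $p$. Their values may change from line to line.

**Theorem 1.** *Let $p\ge1$. Assume H1–H3 with $J=p+3$, and let $d^2\le cN$. Then:*

*(a) $|E_p|\le C(d/\sqrt N)^{p+1}$.*

*(b) $|S_1|\le Cd\sqrt k$, and the uncorrected FIA satisfies $|E_0|\le C\big(d\sqrt{k/N}+d^2/N\big)$.*

*(c) In sphered coordinates, the posterior law of $\sqrt N\vartheta$ is within $Cd/\sqrt N$ of $\mu$ in total variation.*

In particular, adding the single term $S_1/\sqrt N$ to the FIA gives an error $O(d^2/N)$, whatever the convex set.

### Corners reduce the number of parameters that the FIA tolerates

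The bounds on $E_0$ and $E_p$ are attained by Gaussian distributions whose mean varies over a curved surface. These are higher-dimensional versions of the models in the experiments of Piasini et al. (2023).

**Theorem 2.** *For all $1\le k\le d$ and all $N$, there are a curved Gaussian model with the Jeffreys prior and a data set with the following properties. The set $\Gamma$ is an intersection of $k$ orthogonal half-spaces. Hypotheses H1–H3 hold for every $J$, with $r=1/24$ and $A$ depending only on $J$. Moreover:*

*(a) If $d^2\le cN$, then $E_0\ge\frac12d\sqrt{k/N}$.*

*(b) If $k=1$, $p\ge1$, $d\ge C$ and $d^2\le cN$, then $|E_p|\ge c(d/\sqrt N)^{p+1}$.*

Thus, for $k\ge1$ and within the range $d^2\le cN$, the uncorrected FIA is accurate in the worst case exactly when $kd^2/N\to0$. This means $d\ll N^{1/2}$ for a half-space and $d\ll N^{1/3}$ for an orthant. Part (b) shows that, even for a half-space, no fixed number of corrections makes the error vanish when $d^2$ is a small fixed multiple of $N$. The logarithmic expansion at an interior maximum has no such barrier (Katsevich & Katsevich, 2026).

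### Integrating out the free parameters allows a nearly linear number of them

The barrier can be passed by moving the point of expansion. Suppose $k<d$. Rotate the sphered coordinates so that $\vartheta=(y,z)$ and $\Gamma=\Delta\times\mathbb R^{d-k}$, with $\Delta\subset\mathbb R^k$. Put $\rho=r/(32A^2)$ and $\Delta_0=\Delta\cap\{|y|\le\rho\}$. For $y\in\Delta_0$, let $z_*(y)$ minimize $\psi(y,\cdot)$ on $\{|z|\le3r/4\}$, and set

$$f_y(z)=\psi(y,z_*(y)+z)-\psi(y,z_*(y)).$$

For a function $u$ of $z$, define

$$v[u](z)=\Big(\int_0^1\nabla^2f_y(sz)\,ds\Big)^{-1}\int_0^1\nabla u(sz)\,ds,\qquad \mathcal Du=\operatorname{div}v[u]. \tag{4}$$

The number $a_j(y)=(\mathcal D^jf_y)(0)$ depends on finitely many derivatives of $\psi$ at $(y,z_*(y))$. The *effective loss* is

$$\psi_p(y)=\psi(y,z_*(y))+\frac{\ln\det\nabla^2f_y(0)}{2N}-\sum_{j=1}^p\frac{a_{j+1}(y)}{jN^{j+1}} . \tag{5}$$

Let $\tilde y$ minimize $\psi_p$ on $\Delta_0$, and put $\tilde h=\nabla^2\psi_p(\tilde y)$. Let $\tilde B$ and $\tilde S_j$ be the quantities (1) and (3) for the $k$-dimensional problem with loss $\psi_p$, constant prior and convex set $\Delta$, sphered at $\tilde y$. For $k=0$ these quantities and $\ln\det\tilde h$ are zero.

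**Theorem 3.** *Let $p\ge1$. Assume H1–H3 with $J=3p+7$, and let $k<d\le cN$ and $k^2\le cN$. Then the objects above are well defined, and*

$$-\ln Z=N\psi_p(\tilde y)+\frac d2\ln\frac N{2\pi}+\frac12\ln\det\tilde h+\tilde B+\sum_{j=1}^pN^{-j/2}\tilde S_j+\tilde E_p,$$

*where*

$$|\tilde E_p|\le C\left[\frac{d^{p+2}}{N^{p+1}}+\Big(\frac k{\sqrt N}\Big)^{p+1}\right].$$

If $d\le N^{1-\delta}$ and $k\le N^{1/2-\delta}$ with $0<\delta\le1/2$, the error is $O(N^{1-\delta(p+2)})$. For a half-space, $\tilde B$ has the same error-function form as $B$, with the gradient and margin taken from $\psi_p$. The case $k=0$ is a version of the theorem of Katsevich and Katsevich (2026). The new content is the case $k\ge1$.

## Discussion

These results put the boundary penalty on the same footing as the other terms of the FIA. Under H1–H3, equation (1) is valid for every convex shape, with an error bound that does not deteriorate as the best-fitting parameters approach a face or a corner. The results also separate two limits on model size. Constraints displace the posterior from its mode, which produces the term $S_1$ and the condition $kd^2\ll N$. Integrating over many free parameters shifts the effective optimum of the constrained ones, which can make the expansion at $\hat\vartheta$ fail when $d^2$ is comparable to $N$. Theorem 3 accounts for this shift.

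Some limitations remain. The quantities $B$ and $S_j$ reduce to $k$-dimensional Gaussian integrals, which in general have no closed form. Our hypotheses are deterministic and must be checked for a given model and data set. They require derivative bounds on a ball of fixed radius, whereas Katsevich and Katsevich (2025) allow shrinking neighborhoods and some growth of the higher derivatives in their setting. Finally, we do not know whether a different recentering could remove the condition $k^2\le cN$ from Theorem 3.

## References

Balasubramanian, V. (1997). Statistical inference, Occam's razor, and statistical mechanics on the space of probability distributions. *Neural Computation, 9*, 349–368.

Bleistein, N. (1966). Uniform asymptotic expansions of integrals with stationary point near algebraic singularity. *Communications on Pure and Applied Mathematics, 19*, 353–370.

Bochkina, N. A., & Green, P. J. (2014). The Bernstein–von Mises theorem and nonregular models. *Annals of Statistics, 42*, 1850–1878.

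Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis, 22*, 366–389.

Brunel, V.-E. (2026). *Bernstein–von Mises theorem for log-concave posteriors*. arXiv:2602.10256.

Erkanli, A. (1994). Laplace approximations for posterior expectations when the mode occurs at the boundary of the parameter space. *Journal of the American Statistical Association, 89*, 250–258.

Ievlev, P. (2026). *Laplace asymptotics near stratified minimum sets*. arXiv:2608.02626.

Kasprzak, M. J., Giordano, R., & Broderick, T. (2022). *How good is your Laplace approximation of the Bayesian posterior?* arXiv:2209.14992.

Katsevich, Anya. (2024). *The Laplace asymptotic expansion in high dimensions*. arXiv:2406.12706.

Katsevich, Anya, & Katsevich, Alexander. (2025). *Asymptotic analysis of rare events in high dimensions*. arXiv:2511.13559.

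Katsevich, Alexander, & Katsevich, Anya. (2026). *High-dimensional Laplace asymptotics up to the concentration threshold*. arXiv:2602.23151.

Kolesnikov, A. V., & Milman, E. (2017). Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *Journal of Geometric Analysis, 27*, 1680–1702.

Mulder, J., & Raftery, A. E. (2022). BIC extensions for order-constrained model selection. *Sociological Methods & Research, 51*, 471–498.

Pauler, D. K., Wakefield, J. C., & Kass, R. E. (1999). Bayes factors and approximations for variance component models. *Journal of the American Statistical Association, 94*, 1242–1253.

Piasini, E., Liu, S., Chaudhari, P., Balasubramanian, V., & Gold, J. I. (2023). *How Occam's razor guides human decision-making*. doi:10.1101/2023.01.10.523479.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics, 6*, 461–464.

Shun, Z., & McCullagh, P. (1995). Laplace approximation of high dimensional integrals. *Journal of the Royal Statistical Society B, 57*, 749–760.

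Tang, Y., & Reid, N. (2021). *Laplace and saddlepoint approximations in high dimensions*. arXiv:2107.10885.

Tierney, L., & Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *Journal of the American Statistical Association, 81*, 82–86.

Wang, R., Chen, X., & Chewi, S. (2026). *Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference*. arXiv:2602.22369.

## Appendix A. Methods

**Outline of the derivation.** We compare integrals separately along each ray from $\hat\vartheta$, so that the solid angle of $\Gamma$ never enters a bound. We then interpolate between $\mu$ and the posterior through strongly log-concave measures, and bound cumulants by gradients. The use of a functional inequality to replace a cubic remainder by its gradient comes from the analysis of the interior case by Kasprzak et al. (2022). For Theorem 3 we integrate over $z$ first, as in marginal Laplace approximations (Tang & Reid, 2021; Tierney & Kadane, 1986). The repeated division and integration by parts in (4) follows a classical device (Bleistein, 1966).

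### A.1 Preliminaries

We use sphered coordinates throughout. By H1 and the optimality of $\hat\vartheta=0$,

$$l\cdot\vartheta\ge0\qquad(\vartheta\in\Gamma). \tag{A1}$$

In particular, $l$ is orthogonal to every line through $0$ contained in $\Gamma$.

**Lemma 1.** *Let $\sigma$ be $r$ or $\rho$. If $d\le cN$, the posterior probability of $\{|\vartheta|>\sigma\}$ is at most $e^{-cN}$.*

*Proof.* On $\Gamma\cap U$, H2 gives

$$l\cdot\vartheta+\frac{|\vartheta|^2}{2A}-\frac{Ad}N|\vartheta|\le\psi(\vartheta)-\psi(0)\le l\cdot\vartheta+\frac A2|\vartheta|^2+\frac{Ad}N|\vartheta| .$$

Take $d/N\le\sigma/(4A^2)$ and put $\eta=\sigma/(4A)$. Then $\psi-\psi(0)\le A(|\vartheta|+l\cdot\vartheta)$ on $\Gamma\cap U$. Using H3 as well, $\psi-\psi(0)\ge\eta(|\vartheta|+l\cdot\vartheta)$ on $\Theta\cap\{|\vartheta|>\sigma\}$.

Let $e$ be a unit vector whose ray meets $\Theta$ beyond radius $\sigma$. By H1, the segment from $0$ to $\sigma e$ lies in $\Theta$. Put $b=1+l\cdot e\ge1$. In polar coordinates, and after removing the factor $e^{-N\psi(0)}$, the outer part of this ray contributes at most

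$$\int_\sigma^\infty t^{d-1}e^{-N\eta bt}dt\le e^{-N\eta\sigma/2}\,(d-1)!\Big(\frac2{N\eta b}\Big)^d .$$

By Markov's inequality for a gamma variable, the inner part contributes at least

$$\int_0^\sigma t^{d-1}e^{-NAbt}dt\ge\frac{(d-1)!}{2(NAb)^d}.$$

The ratio is at most $2(2A/\eta)^de^{-N\eta\sigma/2}\le e^{-cN}$, whatever $e$ and $b$ are. Integrating over $e$ proves the lemma. ∎

We use the following form of the Brascamp–Lieb inequality (Brascamp & Lieb, 1976; for convex domains see also Kolesnikov & Milman, 2017). If $\nu\propto e^{-\Phi}$ on a convex set with nonempty interior, and $\nabla^2\Phi\succeq\alpha I$ there with $\alpha>0$, then $\operatorname{Var}_\nu f\le\alpha^{-1}\mathbb E_\nu|\nabla f|^2$ for all locally Lipschitz $f\in L^2(\nu)$.

**Lemma 2.** *Let $\nu$ be such a measure. Suppose that its convex set contains $0$, and that $x\cdot\nabla\Phi(0)\ge-\sqrt d\,|x|$ on that set. Then for every integer $m\ge2$ and every smooth $f\in L^m(\nu)$,*

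$$\big\||x|\big\|_{L^m(\nu)}\le C_{\alpha,m}\sqrt d,\qquad \|f-\mathbb E_\nu f\|_{L^m(\nu)}\le C_{\alpha,m}\big\||\nabla f|\big\|_{L^m(\nu)} .$$

*Proof.* Strong convexity gives

$$x\cdot\nabla\Phi(x)\ge\alpha|x|^2-\sqrt d\,|x|\ge\frac\alpha2|x|^2-\frac d{2\alpha}.$$

Integrate by parts along each ray. The endpoint term is nonpositive, so $\mathbb E[|x|^j\,x\cdot\nabla\Phi]\le(d+j)\mathbb E|x|^j$ for $j\ge0$. Hence

$$\mathbb E|x|^{j+2}\le\frac2\alpha\Big(d+j+\frac d{2\alpha}\Big)\mathbb E|x|^j,$$

and the first claim follows by induction over even $j$.

The second claim is a standard consequence of the variance inequality. Subtract a median from $f$. Then $Y=\operatorname{sign}(f)|f|^{m/2}$ has median zero, so $(\mathbb EY)^2\le\operatorname{Var}Y$ and

$$\mathbb E|f|^m\le2\operatorname{Var}Y\le\frac{m^2}{2\alpha}\,\mathbb E\big[|f|^{m-2}|\nabla f|^2\big].$$

Hölder's inequality gives $\|f\|_m\le m(2\alpha)^{-1/2}\||\nabla f|\|_m$. Finally, $\|f-\mathbb Ef\|_m\le2\|f\|_m$. ∎

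### A.2 Bounding the remainder: proof of Theorem 1

**An interpolating family.** Let $\varepsilon=N^{-1/2}$ and $K_0=K\cap\{|x|\le r\sqrt N\}$. For $x\in K_0$ and $0\le t\le\varepsilon$ we have $tx\in\Gamma\cap U$. Define

$$W_t(x)=\int_0^1(1-s)\big(\nabla^2\ell(stx)-I\big)[x,x]\,ds+q(tx)-q(0),$$

$$\Phi_t(x)=\sqrt N\,l\cdot x+\tfrac12|x|^2+W_t(x).$$

For $t>0$, the integral equals $t^{-2}(\ell(tx)-\ell(0)-t\,l\cdot x)-|x|^2/2$. Therefore $N\psi(\varepsilon x)=N\psi(0)+\Phi_\varepsilon(x)$. Also $W_0=0$ and $\partial_t^jW_t|_{t=0}=j!\,P_j$.

Let $\nu_t\propto e^{-\Phi_t}$ on $K_0$. Then $\nu_0$ is $\mu$ conditioned on $K_0$, and $\nu_\varepsilon$ is the rescaled posterior conditioned on $K_0$. For $d\le cN$, H2 and (A1) give

$$\nabla^2\Phi_t(x)=\nabla^2\ell(tx)+t^2\nabla^2q(tx)\succeq\frac I{2A},\qquad x\cdot\nabla\Phi_t(0)\ge-\varepsilon Ad|x|\ge-\sqrt d\,|x| .$$

Lemma 2 thus applies to every $\nu_t$. It also applies to $\mu$.

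**Removing the tails.** By (A1), the radial density of $\mu$ along any ray is the $\chi_d$ density times a nonincreasing function. Hence $|x|$ is stochastically dominated by $\chi_d$, and

$$\mu(K\setminus K_0)\le2^{d/2}e^{-r^2N/4}\le e^{-cN}. \tag{A2}$$

Put $\Lambda(t)=-\ln\mathbb E_{\nu_0}e^{-W_t}$. The contribution of $\Theta\cap U$ to $Z$ is exactly $e^{-F}\mu(K_0)e^{-\Lambda(\varepsilon)}$. Lemma 1 and (A2) give

$$-\ln Z=F+\Lambda(\varepsilon)+O(e^{-cN}). \tag{A3}$$

**Cumulant bounds.** Since $K_0$ is compact, we may differentiate under the integral. Faà di Bruno's formula gives

$$\Lambda^{(n)}(t)=\sum_\pi(-1)^{i+1}\kappa_{\nu_t}\big(\partial_t^{n_1}W_t,\dots,\partial_t^{n_i}W_t\big). \tag{A4}$$

Here $\pi$ runs over set partitions of $\{1,\dots,n\}$, its $i$ blocks have sizes $n_1,\dots,n_i$, and $\kappa$ is the joint cumulant. For $j\ge1$,

$$\partial_t^jW_t=\int_0^1(1-s)s^j\,\nabla^{j+2}\ell(stx)[x^{\otimes(j+2)}]\,ds+\nabla^jq(tx)[x^{\otimes j}].$$

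Using H2 and $t|x|\le1$, we obtain

$$|\partial_t^jW_t|\le C(|x|^{j+2}+d|x|^j)\quad(j\le p+1),$$

$$|\nabla\partial_t^jW_t|\le C(|x|^{j+1}+d|x|^{j-1})\quad(j\le p).$$

A joint cumulant of $i\ge2$ variables is unchanged by centering them. By Hölder's inequality, it is at most a constant times the product of their centered $L^i$ norms. By Lemma 2, the centered norm of $\partial_t^jW_t$ is at most $Cd^{(j+1)/2}$. A term of (A4) is therefore bounded by

$$Cd^{(n+i)/2}\quad\text{if }i\ge2,\qquad Cd^{(n+2)/2}\quad\text{if }i=1. \tag{A5}$$

It follows that $|\Lambda^{(n)}(t)|\le Cd^n$ for $2\le n\le p+1$ and $0\le t\le\varepsilon$.

**Part (a).** Taylor's theorem gives

$$\Lambda(\varepsilon)=\sum_{j=1}^p\varepsilon^j\frac{\Lambda^{(j)}(0)}{j!}+O\big((d\varepsilon)^{p+1}\big).$$

The coefficient $\Lambda^{(j)}(0)/j!$ is $S_j$ computed with $\nu_0$ in place of $\mu$. Each $S_j$ is a fixed polynomial in expectations of products of $P_1,\dots,P_j$. By Lemma 2, these products have $L^2(\mu)$ norms at most $Cd^C$. By (A2) and the Cauchy–Schwarz inequality, conditioning on $K_0$ changes $S_j$ by $O(e^{-cN})$. Together with (A3), this proves (a).

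**Part (b).** Write $x=y+z$, where $z$ lies in the space of translations preserving $\Gamma$ and $y$ is orthogonal to it. Let $e_{k+1},\dots,e_d$ be an orthonormal basis of that space. Under $\mu$, the vector $z$ is standard Gaussian and independent of $y$. With $T=\nabla^3\ell(0)$,

$$S_1=\frac16\mathbb E\,T[y,y,y]+\frac12\sum_{i>k}T[\mathbb Ey,e_i,e_i]+\nabla q(0)\cdot\mathbb Ey. \tag{A6}$$

The ray comparison used for (A2) shows that $|y|$ is dominated by $\chi_k$. Hence $|S_1|\le C(k^{3/2}+d\sqrt k)\le Cd\sqrt k$. The bound on $E_0$ follows from (a) with $p=1$.

**Part (c).** We have $\mathrm{KL}(\nu_0\|\nu_t)=\mathbb E_{\nu_0}W_t-\Lambda(t)$. This function and its first derivative vanish at $t=0$. By the bounds above, its second derivative is at most $Cd^2$. So $\mathrm{KL}(\nu_0\|\nu_\varepsilon)\le Cd^2/N$. Pinsker's inequality, Lemma 1 and (A2) complete the proof. ∎

### A.3 A curved Gaussian model: proof of Theorem 2

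Let $\Gamma=\{\vartheta_1,\dots,\vartheta_k\ge0\}$ and $\Theta=\Gamma\cap\{|\vartheta|\le1/24\}$, with the Euclidean norm. Put

$$\varphi(\vartheta)=k^{-1/2}(\vartheta_1+\dots+\vartheta_k)\,|\vartheta|^2 .$$

Each observation is Gaussian in $\mathbb R^{d+1}$, with identity covariance and mean $(\vartheta,\varphi(\vartheta))$. Take data with sample mean $(0,-1)$. The Fisher information is $I+\nabla\varphi\nabla\varphi^\top$, so up to additive constants

$$\ell=\tfrac12|\vartheta|^2+\varphi+\tfrac12\varphi^2,\qquad q=-\tfrac12\ln(1+|\nabla\varphi|^2).$$

We have $|\varphi|\le|\vartheta|^3$ and $\|\nabla^j\varphi\|\le6|\vartheta|^{3-j}$ for $j=1,2,3$. Higher derivatives vanish. On $\Theta$,

$$\nabla^2\ell=I+(1+\varphi)\nabla^2\varphi+\nabla\varphi\nabla\varphi^\top\succeq I/2 .$$

Thus $\hat\vartheta=0$, $l=0$ and $h=I$. The chain rule gives H2 with $A$ depending only on $J$. Hypothesis H1 is immediate and H3 is vacuous. We also have $P_1=\varphi$ and $P_2=0$. Under $\mu$ the coordinates are independent. The first $k$ are distributed as $|\xi|$ and the others as $\xi$, where $\xi$ is standard normal.

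**Part (a).** Let $\beta=\sqrt{2/\pi}$. Since $\mathbb E|\xi|=\beta$ and $\mathbb E|\xi|^3=2\beta$,

$$S_1=\sqrt k\;\mathbb E[x_1|x|^2]=\beta\sqrt k\,(d+1).$$

Theorem 1 gives $E_0\ge\beta d\sqrt{k/N}-Cd^2/N$. Because $\beta>1/2$, the claim follows when $d^2/N$ is small enough.

**Part (b).** Let $k=1$ and $n=p+1$. The number $n!\,S_n$ is given by (A4), with $\mu$ in place of $\nu_t$ and $j!P_j$ in place of $\partial_t^jW_t$. The bounds (A5) apply to its terms. Every term other than the partition into singletons is $O(d^{n-1/2})$. For $n=2$, this uses $P_2=0$.

Next, $P_1=d\,x_1+x_1(|x|^2-d)$. The second summand has $L^n$ norm $O(\sqrt d)$, since $|x|^2$ has the $\chi^2_d$ law. By multilinearity of cumulants,

$$n!\,S_n=(-1)^{n+1}\kappa_n(|\xi|)\,d^n+O(d^{n-1/2}).$$

The cumulant $\kappa_n(|\xi|)$ is never zero. Indeed, the even moments of $|\xi|$ are integers and its odd moments are integer multiples of $\beta$. The moment–cumulant formula thus expresses $\kappa_n(|\xi|)$ as an integer polynomial in $\beta$ with leading term $(-1)^{n-1}(n-1)!\,\beta^n$, and $\beta$ is transcendental.

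Hence $|S_n|\ge cd^n$ for $d\ge C$. Theorem 1 at order $p+1$ gives

$$E_p=N^{-n/2}S_n+O\big((d/\sqrt N)^{n+1}\big),$$

which proves the claim when $d^2/N$ is small enough. ∎

### A.4 Integrating out the free parameters: proof of Theorem 3

**Locating the conditional minimum.** Take $d/N\le\rho$, so that $\nabla^2\psi\succeq I/(2A)$ on $\Gamma\cap U$. For $y\in\Delta_0$, the slice $\{y\}\times\{|z|\le3r/4\}$ lies in $\Gamma\cap U$. By (A1), $\nabla_z\ell(0)=0$, so $|\nabla_z\psi(y,0)|\le A(|y|+d/N)$. Strong convexity gives

$$|z_*(y)|\le2A^2(|y|+d/N)\le r/8. \tag{A7}$$

The minimum is therefore unique and interior, and $z_*$ is smooth by the implicit function theorem. The function $f_y$ is defined on $\mathbb B=\{|z|\le r/2\}$. It satisfies $f_y(0)=0$, $\nabla f_y(0)=0$ and $\nabla^2f_y\succeq I/(2A)$.

**Derivative bounds.** Call a scalar, vector or matrix function *bounded to order $m$* if it and its derivatives up to order $m$, taken jointly in $(y,z)$, have operator norms at most $C$. The product and chain rules preserve this property with constants independent of dimension. So does inversion of a symmetric matrix that is bounded below by $I/(2A)$. A trace costs a factor of at most $d$.

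The function $\psi-\psi(0)-l\cdot\vartheta$ is bounded to order $J$, and $l\cdot\vartheta$ does not depend on $z$. Differentiating $\nabla_z\psi(y,z_*(y))=0$ shows that $z_*$, and hence $f$, is bounded to order $J-1$. The inverse matrix in (4) and the function $d^{-1}\ln\det\nabla^2f_y(0)$ are then bounded to order $J-3$.

If $u$ is bounded to order $m\ge2$, then $v[u]$ is bounded to order $\min(m-1,J-3)$, and $d^{-1}\mathcal Du$ to order $\min(m-2,J-4)$. By induction,

$$d^{-j}\mathcal D^jf\ \text{ is bounded to order }J-2-2j\qquad(1\le j\le p+2). \tag{A8}$$

In addition, $|v[\mathcal D^jf]|\le Cd^j$ for $0\le j\le p+1$. Since $J=3p+7$, the order in (A8) is at least $p+3$ for $j\le p+1$, and it is positive for $j=p+2$.

**The integral over one slice.** Fix $y$ and $N$, and write $f=f_y$ and $n=d-k$. For an auxiliary parameter $\lambda\ge N$, let $\mathbb E_\lambda$ be expectation under the density proportional to $e^{-\lambda f}$ on $\mathbb B$.

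Along any ray, the value of $f$ at radius $r/2$ exceeds its values at radii at most $r/4$ by at least $3r^2/(64A)$. Since $n\le cN\le c\lambda$,

$$\frac{\int_{\partial\mathbb B}e^{-\lambda f}}{\int_{\mathbb B}e^{-\lambda f}}\le\frac{2n}r\,2^ne^{-3r^2\lambda/(64A)}\le e^{-c\lambda}.$$

Because $\nabla f(z)=\big(\int_0^1\nabla^2f(sz)ds\big)z$, definition (4) gives $v[u]\cdot\nabla f=u-u(0)$. The divergence theorem, applied to $v[u]e^{-\lambda f}$, yields

$$\mathbb E_\lambda u=u(0)+\lambda^{-1}\mathbb E_\lambda\mathcal Du+O\big(\lambda^{-1}e^{-c\lambda}\sup|v[u]|\big).$$

Apply this to $u=f,\mathcal Df,\dots,\mathcal D^{p+1}f$ and use (A8):

$$\mathbb E_\lambda f=\sum_{j=1}^{p+1}a_j\lambda^{-j}+O\big((d/\lambda)^{p+2}\big).$$

Since $v[f](z)=z/2+O(|z|^2)$, we have $a_1=n/2$. Put $Q(\lambda)=(\lambda/2\pi)^{n/2}\int_{\mathbb B}e^{-\lambda f}$. Then

$$\frac{\partial\ln Q}{\partial\lambda}=\frac n{2\lambda}-\mathbb E_\lambda f=-\sum_{j=2}^{p+1}a_j\lambda^{-j}+O\big((d/\lambda)^{p+2}\big).$$

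With $f$ and $n$ fixed, rescaling and dominated convergence give $Q(\lambda)\to(\det\nabla^2f(0))^{-1/2}$ as $\lambda\to\infty$. Integrating from $N$ to $\infty$, we find, uniformly in $y\in\Delta_0$,

$$-\ln Q(N)=\frac12\ln\det\nabla^2f_y(0)-\sum_{j=1}^p\frac{a_{j+1}(y)}{jN^j}+O\Big(\frac{d^{p+2}}{N^{p+1}}\Big).$$

The set $\{(y,z_*(y)+z):y\in\Delta_0,\ z\in\mathbb B\}$ lies in $\Theta$. By (A7) it contains $\Theta\cap\{|\vartheta|\le\rho\}$. Lemma 1 and definition (5) now give

$$-\ln Z=\frac{d-k}2\ln\frac N{2\pi}-\ln\int_{\Delta_0}e^{-N\psi_p(y)}dy+O\Big(\frac{d^{p+2}}{N^{p+1}}\Big). \tag{A9}$$

For $k=0$ the integral is evaluation at a point, and the proof is complete.

**The remaining integral.** Let $k\ge1$. The Hessian of the profile $\psi(y,z_*(y))$ is a Schur complement of $\nabla^2\psi$, so it is at least $I/(2A)$. By the derivative bounds above, the other terms of (5) have derivatives of size $O(d/N)$ up to order $p+3$. For $d\le cN$, it follows that on $\Delta_0$

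$$\nabla^2\psi_p\succeq I/(4A),\qquad\|\nabla^j\psi_p\|\le C\quad(2\le j\le p+3). \tag{A10}$$

The gradient of the profile at $0$ is $\nabla_y\psi(0,z_*(0))$. By (A7), $|\nabla\psi_p(0)-l|\le Cd/N$, where $l$ is viewed as a vector in $\mathbb R^k$. Optimality of $\tilde y$ and (A1) give

$$0\ge\nabla\psi_p(\tilde y)\cdot\tilde y\ge\frac{|\tilde y|^2}{4A}-\frac{Cd}N|\tilde y| .$$

Hence $|\tilde y|\le Cd/N\le\rho/2$.

We now check H1–H3 for the loss $\psi_p$, with $q=0$, parameter space $\Delta_0$ and convex set $\Delta$. By (A10), the $\tilde h$-norm is equivalent to the Euclidean norm up to constants. The $\tilde h$-ball of radius $r'=\rho/(4\sqrt A)$ about $\tilde y$ lies in $\{|y|\le\rho\}$, which gives H1. The bounds (A10) give H2 with $J=p+3$. For $\tilde y+u\in\Delta_0$,

$$\psi_p(\tilde y+u)-\psi_p(\tilde y)\ge\nabla\psi_p(\tilde y)\cdot u+|u|^2/(8A).$$

The first term on the right is nonnegative, so this gives H3 outside the ball. All the new constants depend only on $A$, $r$ and $p$.

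Since $k^2\le cN$, Theorem 1(a) applies in dimension $k$:

$$-\ln\int_{\Delta_0}e^{-N\psi_p}=N\psi_p(\tilde y)+\frac k2\ln\frac N{2\pi}+\frac12\ln\det\tilde h+\tilde B+\sum_{j=1}^pN^{-j/2}\tilde S_j+O\big((k/\sqrt N)^{p+1}\big).$$

Substitution in (A9) proves the theorem. ∎

### A.5 Interpreting the new terms

**A half-space.** Let $K=\{e\cdot x\ge-\sqrt2\,m\}$, with $e$ a unit vector and $m\ge0$. By (A1), $\sqrt N\,l=\sqrt2\,s\,e$ for some $s\ge0$. Completing the square in (1) gives

$$B=\ln2-\ln\big[e^{s^2}\operatorname{erfc}(s-m)\big].$$

This is equation A34 of Piasini et al. (2023), with the same rescaled gradient $s$ and margin $m$. Under the hypotheses of Theorem 1, their approximation therefore has error $O(d/\sqrt N)$, uniformly in $s$ and $m$. By (A6), the correction that lowers this to $O(d^2/N)$ needs only the first and third moments of a one-dimensional truncated normal law.

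**Exponential families.** For an exponential family in its natural parameters, $g=\nabla^2\ell$. The Jeffreys prior then has $\nabla q(0)=-\frac12\sum_{i=1}^dT[\,\cdot\,,e_i,e_i]$, where $e_1,\dots,e_d$ completes the orthonormal basis in (A6). The terms with $i>k$ cancel, leaving $|S_1|\le Ck^{3/2}$. For these models, under the hypotheses of Theorem 1, the uncorrected FIA has the smaller error $O(k^{3/2}/\sqrt N+d^2/N)$.
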